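# Nonuniqueness and a Hölder Threshold for Implicit Evolution Variational Inequalities Given by Doubly Nonlinear Parabolic Systems

Claude

*Autonomous unpublished manuscript*

We study the system $\partial_tD\beta(u)-\operatorname{div}D\alpha(\nabla u)=f$ with zero Dirichlet values on a smooth bounded domain of $\mathbb R^n$, where $\beta$ and $\alpha$ are uniformly convex with bounded Hessians. Each implicit time step is a uniquely solvable variational inequality, yet the evolution problem can have many solutions. Let the two Hessians be Hölder continuous with exponents $\gamma_1,\gamma_2>0$. If $\gamma_1+\gamma_2<1/2$, there is an unforced system of $3n+9$ equations, arbitrarily close to the heat equation, with a continuum of $C^\infty$ solutions having the same initial value. If $\gamma_1+\gamma_2>1/2$, uniqueness holds among solutions that are Lipschitz in time with values in $W^{1,\infty}$, and the $H$-resolvent process with errors is stable among iterates with bounded difference quotients in that norm. The case $\gamma_1+\gamma_2=1/2$ is not decided. For smooth potentials with Lipschitz Hessians and square integrable forces, strong solutions are unique when $n\le2$, and this fails for some systems in every dimension $n\ge3$.

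## 1. Introduction

The resolvent technique is a standard tool for variational inequalities whose monotone part acts on a nonlinear function of the unknown. In 2003, Fang and Huang [2] introduced the resolvent $(H+\rho W)^{-1}$. In 2008, Liu, Kang, and Ume [1] applied it to inclusions containing an implicit term $W((g-m)(v))$. Under inequalities between monotonicity and Lipschitz constants, they obtained unique solvability, and stability of an iterative process in the sense of Harder and Hicks [3].

Such inclusions are the time steps of the evolution problem $f\in v'+W((g-m)(v))$. With $H=(g-m)^{-1}$, this is the doubly nonlinear equation $f\in(H(u))'+W(u)$. Its existence theory was developed by Grange and Mignot [4] in 1972, DiBenedetto and Showalter [5] in 1981, and Alt and Luckhaus [6] in 1983. Uniqueness is known when one operator is linear and symmetric [5, 6], and it can fail for multivalued operators [5]. In 1996, Otto [7] proved uniqueness for scalar parabolic equations. The counterexamples for parabolic systems in [8, 9] use nonconvex energies and irregular solutions. To our knowledge, uniqueness has remained open for systems in which both operators are nonlinear, strongly monotone, Lipschitz continuous gradients.

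In this paper, we answer this question in the negative for systems with sufficiently many components. Uniqueness can fail among $C^\infty$ solutions, without forcing, and with all constants arbitrarily close to those of the heat equation. Among smooth solutions, the deciding quantity is the sum of the Hölder exponents of the two Hessians: counterexamples exist when the sum is below $1/2$, and none exist when it is above $1/2$. The same threshold governs the stability of the $H$-resolvent process among iterates with bounded difference quotients. We also show that, in dimension $n\ge3$, even $C^\infty$ nonlinearities do not ensure uniqueness of strong solutions for square integrable forces.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^n$ be a bounded domain with smooth boundary, let $T>0$, and put
$$Q=(0,T)\times\Omega,\qquad X=L^2(\Omega;\mathbb R^N),\qquad V=H_0^1(\Omega;\mathbb R^N).$$
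We write $z=(t,x)$ and $\partial_0=\partial_t$. The symbol $\nabla$ denotes the spatial gradient, $D^r$ the derivatives of order $r$ in all variables, and $e_1$ the first unit vector of $\mathbb R^n$. The norm $\|\cdot\|_{C^\gamma}$ is the supremum norm plus the global Hölder seminorm $[\,\cdot\,]_\gamma$.

Let $\beta\in C^2(\mathbb R^N)$ and $\alpha\in C^2(\mathbb R^{N\times n})$ satisfy, for some $\mu>0$,
$$\mu I\le D^2\beta\le\mu^{-1}I,\qquad \mu I\le D^2\alpha\le\mu^{-1}I. \tag{2.1}$$
Then $H(u)=D\beta(u)$ and $W(u)=-\operatorname{div}D\alpha(\nabla u)$ define strongly monotone, Lipschitz continuous operators $H:X\to X$ and $W:V\to V^*$. Given $u_0$ and $f\in L^2(0,T;V^*)$, we seek $u$ such that
$$\frac{d}{dt}H(u)+W(u)=f,\qquad u(0)=u_0. \tag{2.2}$$
With $\varphi(u)=\int_\Omega\alpha(\nabla u)$, the equation is equivalent to the variational inequality
$$\Big\langle\frac d{dt}H(u)-f,\;w-u\Big\rangle+\varphi(w)-\varphi(u)\ge0,\qquad\forall w\in V.$$

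The following cases are well understood.

- (A) If $\beta$ or $\alpha$ is quadratic, solutions are unique [5, 6].
- (B) If $N=1$, solutions are unique by $L^1$-contraction [7].
- (C) Put $v=H(u)$, $g=I$, and $m=I-H^{-1}$. An implicit time step of length $\rho$ takes the form $\tilde f\in v+\rho W((g-m)(v))$. This is a uniquely solvable special case of the problem in [1].

**Definition 2.1.** A *strong solution* is a function $u\in H^1(0,T;X)\cap L^2(0,T;V)$ satisfying (2.2). It is *regular with constant $R$* if it takes values in $V\cap W^{1,\infty}$ and
$$\|u(t)-u(t')\|_{W^{1,\infty}}\le R|t-t'|,\qquad\forall t,t'\in[0,T].$$

**Definition 2.2** (see [2]). For $\rho>0$, the *resolvent* is $R^H_{W,\rho}=(H+\rho W)^{-1}$.

The resolvent is defined on all of $X$, since $R^H_{W,\rho}(h)$ is the unique minimizer over $V$ of $\int_\Omega\beta(u)+\rho\varphi(u)-\langle h,u\rangle$.

For $\lambda>0$ and a function $w$ on $\mathbb R$ with values in a Hilbert space $E$, put
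$$\|w\|_{\sigma,E}^2=\int_{\mathbb R}|\lambda+\mathrm i\tau|^{2\sigma}\|\hat w(\tau)\|_E^2\,d\tau.$$
Here the Fourier transform is unitary, and spaces are complexified as needed.

**Lemma 2.3.** *Let $0<|\sigma|<\gamma\le1$, and let $P:\mathbb R\to\mathcal L(E,E')$ be bounded and $\gamma$-Hölder. Then*
$$\|Pw\|_{\sigma,E'}\le C_{\sigma,\gamma}\big(\|P\|_\infty+\lambda^{-\gamma}[P]_\gamma\big)\|w\|_{\sigma,E}.$$

*Proof.* For $\sigma>0$, Plancherel's theorem shows that $\|w\|_{\sigma,E}^2$ is comparable, uniformly in $\lambda$, to
$$\lambda^{2\sigma}\|w\|_{L^2}^2+\int_{|h|<1/\lambda}\|w(\cdot+h)-w\|_{L^2}^2\,|h|^{-1-2\sigma}\,dh.$$
In the corresponding expression for $Pw$, the differences of $P$ contribute at most $C[P]_\gamma^2\lambda^{2\sigma-2\gamma}\|w\|_{L^2}^2$. This gives the estimate. The case $\sigma<0$ follows by duality. $\square$

Let $O\subset\mathbb R^{1+n}$ be an open ball with center $z^*=(t^*,x^*)$ and radius $r_0\le1$. For parameters $k,L_0\ge1$, define on $O$
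$$\delta=1-|z-z^*|^2/r_0^2,\qquad \omega=e^{-1/\delta},\qquad L=L_0\delta^{-k}. \tag{2.3}$$
Let $\mathcal T$ consist of the smooth scalar, vector, or matrix functions on $O$ whose derivatives of each order are bounded by a constant times a power of $1/\delta$. The classes $\omega\mathcal T$ and $\omega^2\mathcal T$ are closed under differentiation. Their members extend by zero to $C^\infty$ functions on $\mathbb R^{1+n}$.

**Lemma 2.4.** *Let $0<\gamma<1$ and $L_0\ge\max\{1,2\sup_O|D\delta|\}$. Suppose that $\Pi$ is smooth on $O\times\mathbb R^l$ and that $|D^r\Pi|\le\eta L^{r-2-\gamma}$ for $0\le r\le3$. Then its extension by zero belongs to $C^{2,\gamma}$, with norm at most $C_k\eta$.*

*Proof.* The derivatives of order at most two are bounded by $\eta$ and tend to zero at $\partial O\times\mathbb R^l$. Hence the extension is $C^2$.

Take two points at distance $h$, at least one of them in $O\times\mathbb R^l$. Let $\delta_1$ and $L_1$ be the values of $\delta$ and $L$ at the point whose $z$-coordinate is nearer to $z^*$. If $h\ge1/L_1$, the two Hessians differ by at most $2\eta L_1^{-\gamma}\le2\eta h^\gamma$. Otherwise $\delta\ge\delta_1/2$ on the joining segment, so they differ by at most $2^k\eta hL_1^{1-\gamma}\le2^k\eta h^\gamma$. $\square$

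Finally, for vectors $w\ne0$ and $e$ in a Euclidean space, set
$$\mathcal B(w,e)=\frac{e\otimes w+w\otimes e}{|w|^2}-\frac{\langle e,w\rangle}{|w|^4}\,w\otimes w. \tag{2.4}$$
This matrix is symmetric, maps $w$ to $e$, and has norm at most $3|e|/|w|$. It is unchanged when $w$ and $e$ are multiplied by the same nonzero scalar.

## 3. Nonuniqueness, uniqueness, and stability

We first construct a linear parabolic system with a nonzero solution compactly supported in space and time.

**Lemma 3.1.** *Let $\gamma_1,\gamma_2>0$ and $\gamma_1+\gamma_2<1/2$. There is $k\ge1$ with the following property. For every $\eta>0$ and all sufficiently large $L_0$, there exist $\mathbb R^6$-valued functions $d,\psi\in\omega\mathcal T$ and symmetric matrix fields $B_1,B_2\in\mathcal T$, acting on $\mathbb R^6$ and $\mathbb R^{6\times n}$, respectively, such that on $O$,*
$$(I+B_1)d=\partial_1\psi,\qquad (I+B_2)\nabla d=\partial_0\psi\otimes e_1, \tag{3.1}$$
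$$|D^rB_i|\le\eta L^{r-\gamma_i},\qquad i=1,2,\quad 0\le r\le3. \tag{3.2}$$
*Moreover, $|d|\ge c\omega$ and $|\nabla d|\ge c\omega$ for some $c>0$.*

*Proof.* Choose $p$ with
$$2\gamma_1<p<1-2\gamma_2. \tag{3.3}$$
Take a real function $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. Put $K=L^{1/2}$ and, for $j\ge0$,
$$\chi_j=\chi\big(\log_2(1/\delta)-j\big),\qquad K_j=(L_02^{kj})^{1/2},\qquad\theta_j=K_jx_1+K_j^2t.$$
Then $\sum_{j\ge0}\chi_j^2=1$ on $O$, only consecutive supports meet, and $2^{-k}\le K_j^2/K^2\le2^k$ on the support of $\chi_j$.

Let $\mathbf e_j=(1,0)$ for even $j$ and $\mathbf e_j=(0,1)$ for odd $j$. Define
$$\psi_0=\omega\,(1,\;x_1-x_1^*),\qquad d_1=\omega\sum_j\chi_jK_j^{-p}e^{\mathrm i\theta_j}\mathbf e_j,\qquad\psi_1=\omega\sum_j\chi_jK_j^{-p-1}e^{\mathrm i\theta_j}\mathbf e_j.$$
Identifying $\mathbb R^2\times\mathbb C^2$ with $\mathbb R^6$, set $d=(\partial_1\psi_0,d_1)$ and $\psi=(\psi_0,\psi_1)$.

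Since $\langle\partial_1\psi_0,(x_1^*-x_1,1)\rangle=\omega$, we have $|d|\ge\omega/\sqrt2$. Since $|\partial_1(\omega\chi_j)+\mathrm iK_j\omega\chi_j|\ge K_j\omega|\chi_j|$, we also have
$$|\nabla d|^2\ge|\partial_1d_1|^2\ge\omega^2\sum_j\chi_j^2K_j^{2-2p}\ge2^{-k}\omega^2K^{2-2p}. \tag{3.4}$$
Thus (3.1) holds with
$$B_1=\mathcal B(d,\;\partial_1\psi-d),\qquad B_2=\mathcal B(\nabla d,\;\partial_0\psi\otimes e_1-\nabla d).$$

To estimate these matrices, write $F\in S^q$ when
$$|D^rF|\le C_r\delta^{-c_r}K^{q+2r},\qquad\forall r\ge0,$$
where $C_r$ is independent of $L_0$, and $c_r$ is independent of both $L_0$ and $k$. We have $K^q\in S^q$, and the orders $q$ add under multiplication. If a scalar member of $S^0$ has a positive lower bound independent of $L_0$, its reciprocal is in $S^0$.

Differentiation gives
$$\frac d\omega\in S^0,\qquad\frac{\partial_1\psi-d}{\omega}\in S^{-p},\qquad\frac{\nabla d}{\omega}\in S^{1-p},\qquad\frac{\partial_0\psi\otimes e_1-\nabla d}{\omega}\in S^0.$$
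For the last assertion, observe that the terms in which a derivative falls on $e^{\mathrm i\theta_j}$ cancel in $\partial_0\psi_1-\partial_1d_1$, and that $\theta_j$ does not depend on $x_2,\dots,x_n$.

Divide the arguments of $\mathcal B$ by $\omega$ in $B_1$ and by $\omega K^{1-p}$ in $B_2$. The lower bounds just proved show that $B_1\in S^{-p}$ and $B_2\in S^{p-1}$. With $\nu=\min\{p-2\gamma_1,\,1-p-2\gamma_2\}>0$, it follows that
$$|D^rB_i|\le C\delta^{-c_*}K^{-\nu}L^{r-\gamma_i},\qquad 0\le r\le3,$$
where $c_*$ is independent of $k$ and $L_0$. Fix $k\ge\max\{1,2c_*/\nu\}$. Then $\delta^{-c_*}K^{-\nu}\le L_0^{-\nu/2}$, and (3.2) holds for large $L_0$. $\square$

**Remark 3.2.** By (3.1), $\partial_t((I+B_1)d)=\operatorname{div}((I+B_2)\nabla d)$. The oscillation $d_1$ is small but has a large gradient, and $B_2$ converts a small part of that gradient into the flux needed by the other components. Prescribing a solution and then solving for the coefficients is a classical device; see Miller [14] and Bechtel, Mooney, and Veraar [15]. Building a convex integrand around a prescribed solution, as we do next, is also used by Mooney and Savin [16].

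**Lemma 3.3.** *Let $\sigma$ be a smooth $\mathbb R^J$-valued function near $\overline O$. Suppose that, for fixed vectors $E_i$,*
$$\Psi(z,\xi)=\sigma(z)+\sum_{i=1}^{J-n-1}\xi_iE_i$$
*is a diffeomorphism on a neighborhood of $\overline O\times\{0\}$. Given $0<\gamma<1$, $k\ge1$, and $\varepsilon>0$, there exist $\eta,L_*>0$ with the following property.*

*Let $L_0\ge L_*$. Let $w\in\omega\mathcal T$ satisfy $|w|\ge c\omega$ for some $c>0$, and let $B\in\mathcal T$ be symmetric, with $|D^rB|\le\eta L^{r-\gamma}$ for $r\le3$. Let $b\in\omega^2\mathcal T$ satisfy*
$$\langle b,\partial_l\sigma\rangle=\tfrac12\langle(\partial_lB)w,w\rangle,\qquad0\le l\le n. \tag{3.5}$$
*Then there are $a_0>0$ and a function $\Pi$ with $\|\Pi\|_{C^{2,\gamma}}\le\varepsilon$ such that $D\Pi(\cdot,0)=0$ and*
$$D\Pi\big(\sigma(z),aw(z)\big)=\big(a^2b(z),\;aB(z)w(z)\big),\qquad z\in O,\quad|a|\le a_0. \tag{3.6}$$

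*Proof.* Put $h_i=\langle b,E_i\rangle/|w|^2$, so that $h\in\mathcal T$. Let $\kappa$ be a smooth cutoff equal to $1$ on the unit ball and supported in the ball of radius $2$. With $L'=L_0'\delta^{-k'}$ to be chosen, define
$$\Pi'=\tfrac12\kappa(L\xi,Ly)\langle B(z)y,y\rangle,\qquad\Pi''=\kappa(L'\xi,L'y)\langle h(z),\xi\rangle|y|^2.$$

On the support of $\Pi'$ we have $|(\xi,y)|\le2/L$. Since $|D^rL|\le CL^{1+r}$, it follows that
$$|D^r\Pi'|\le C_k\eta L^{r-2-\gamma},\qquad r\le3.$$
Similarly, if $|D^rh|\le C\delta^{-c_*}$ for $r\le3$, then
$$|D^r\Pi''|\le C'\delta^{-c_*}(L')^{\gamma-1}(L')^{r-2-\gamma},\qquad r\le3,$$
with $C'$ independent of $L_0'$. Take $k'\ge\max\{1,c_*/(1-\gamma)\}$. By Lemma 2.4, the zero extension of $\Pi'$ has $C^{2,\gamma}$ norm at most $C_k\eta$, and that of $\Pi''$ has norm tending to zero as $L_0'\to\infty$.

For large $L_*$ and $L_0'\ge L_*$, their supports in $(z,\xi)$ lie in a fixed compact subset of the domain of $\Psi$. Define
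$$\Pi(\Psi(z,\xi),y)=\Pi'+\Pi'',$$
and set $\Pi=0$ elsewhere. The change of variables multiplies the norms by at most a fixed constant. Hence $\|\Pi\|_{C^{2,\gamma}}\le\varepsilon$ for small $\eta$ and large $L_0'$. Clearly $D\Pi(\cdot,0)=0$.

The function $(L+L')|w|$ is bounded on $O$. Thus, for small $a_0$, both cutoffs equal $1$ near every point $(z,0,aw(z))$ with $|a|\le a_0$. By (3.5), the derivatives of $\Pi'+\Pi''$ there with respect to $z_l$, $\xi_i$, and $y$ are
$$a^2\langle b,\partial_l\Psi\rangle,\qquad a^2\langle b,\partial_{\xi_i}\Psi\rangle,\qquad aBw.$$
The chain rule gives (3.6). $\square$

We associate the following process with problem (2.2).

**Algorithm 3.4.** Let $T/\rho$ be an integer, and let $f_j$ be the average of $f$ over $((j-1)\rho,j\rho)$, where $f\in L^2(Q)$. Starting from $u_0$, put
$$u_j=R^H_{W,\rho}\big(H(u_{j-1})+\rho f_j+\rho q_j\big),\qquad1\le j\le T/\rho, \tag{3.7}$$
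where the $q_j\in X$ are errors. Denote by $u^\rho$ the piecewise linear interpolant of the $u_j$, and by $f^\rho$ the step function with values $f_j$.

Our main result is the following.

**Theorem 3.5.** *Let $\gamma_1,\gamma_2>0$ satisfy $\gamma_1+\gamma_2<1/2$, let $0<\varepsilon<1/2$, and let $N=3n+9$. There exist potentials with*
$$\|D^2\beta-I\|_{C^{\gamma_1}}\le\varepsilon,\qquad\|D^2\alpha-I\|_{C^{\gamma_2}}\le\varepsilon, \tag{3.8}$$
*and $u_0\in C^\infty(\overline\Omega)\cap V$, such that problem (2.2) with $f=0$ has pairwise distinct solutions $u^{(a)}\in C^\infty(\overline Q)$, $|a|\le a_0$, for some $a_0>0$. These solutions coincide outside a ball compactly contained in $Q$.*

*Proof.* We first choose $J=3(n+1)$ components from which the potentials can read off the point $z$. Fix $z^*\in Q$, and consider the $J$ distinct differential operators
$$\partial_l,\qquad\partial_l\partial_1,\qquad\partial_l\partial_1\partial_0,\qquad0\le l\le n. \tag{3.9}$$
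Consider also all functions $e^{-\varkappa\nu t}\phi(x)$, where $\phi$ is a Dirichlet eigenfunction of $-\Delta$ with eigenvalue $\nu>0$, and $\varkappa\in[1,1+\varepsilon/2]$.

Suppose that a linear combination $\sum_jP_j(\nabla)\partial_0^j$ of the operators (3.9) annihilates all these functions at $z^*$. Varying $\varkappa$ gives $P_j(\nabla)\phi(x^*)=0$ for every $j$ and $\phi$. Eigenfunction expansions of test functions converge in $C^\infty(\overline\Omega)$, so the same identity holds for every test function. Hence all $P_j$ vanish.

We can therefore select $J$ of these functions, with coefficients $\varkappa_1,\dots,\varkappa_J$, as the components of a vector $s$ whose derivatives (3.9) form a basis of $\mathbb R^J$ at $z^*$. The function $s$ is smooth on $\overline Q$, vanishes on $\partial\Omega$, and satisfies
$$\partial_ts=\Lambda\Delta s,\qquad\Lambda=\operatorname{diag}(\varkappa_1,\dots,\varkappa_J). \tag{3.10}$$

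Take a ball $O$ centered at $z^*$, with $\overline O\subset Q$, so small that the basis property holds on $\overline O$. By the inverse function theorem, we may also assume that both $\sigma=s$ and $\sigma=\partial_1s$ admit a chart $\Psi$ as in Lemma 3.3.

Let $k$ be given by Lemma 3.1. Choose $\eta$ and $L_*$ that serve in Lemma 3.3 for both $(s,\gamma_1)$ and $(\partial_1s,\gamma_2)$, with $\varepsilon/2$ in place of $\varepsilon$. Then take $L_0\ge L_*$ and $d,\psi,B_1,B_2$ from Lemma 3.1.

Coupling $d$ to $s$ produces additional terms in the equation for $s$, which we now arrange to cancel. Put
$$R_l=\tfrac12\langle(\partial_lB_1)d,d\rangle,\qquad\tilde R_l=\tfrac12\langle(\partial_lB_2)\nabla d,\nabla d\rangle.$$
These functions belong to $\omega^2\mathcal T$. By the basis property, there is a unique $\mathbb R^J$-valued $\Phi\in\omega^2\mathcal T$ such that, for $0\le l\le n$,
$$\langle\Phi,\partial_ls\rangle=0,\qquad\langle\Phi,\partial_l\partial_1s\rangle=-R_l,\qquad\langle\Phi,\partial_l\partial_1\partial_0s\rangle=-\partial_0R_l-\tilde R_l. \tag{3.11}$$
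This replacement of differential conditions by algebraic ones follows an idea of Nash [17]. Differentiating the first identity in $x_1$ and the second in $t$, we obtain
$$\langle\partial_1\Phi,\partial_ls\rangle=R_l,\qquad\langle\partial_0\Phi,\partial_l\partial_1s\rangle=\tilde R_l. \tag{3.12}$$

Consequently, Lemma 3.3 applies to
$$(\sigma,w,B,b)=(s,d,B_1,\partial_1\Phi)\quad\text{and}\quad(\sigma,w,B,b)=(\partial_1s,\nabla d,B_2,\partial_0\Phi).$$
Let $\Pi_1$ and $\Pi_2$ be the resulting functions, with a common $a_0$. For $(\xi,y)\in\mathbb R^J\times\mathbb R^6$ and $(\Xi,Y)\in\mathbb R^{J\times n}\times\mathbb R^{6\times n}$, set
$$\begin{aligned}\beta(\xi,y)&=\tfrac12|\xi|^2+\tfrac12|y|^2+\Pi_1(\xi,y),\\ \alpha(\Xi,Y)&=\tfrac12\langle\Lambda\Xi,\Xi\rangle+\tfrac12|Y|^2+\Pi_2(\Xi e_1,Y).\end{aligned}$$
These potentials satisfy (3.8), and hence (2.1).

Extend $d$, $\psi$, and $\Phi$ by zero, and put $u^{(a)}=(s,ad)$. We have
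$$\begin{aligned}D\beta(u^{(a)})&=\big(s+a^2\partial_1\Phi,\;a\,\partial_1\psi\big),\\ D\alpha(\nabla u^{(a)})&=\big(\Lambda\nabla s+a^2\partial_0\Phi\otimes e_1,\;a\,\partial_0\psi\otimes e_1\big).\end{aligned} \tag{3.13}$$
On $O$, this follows from (3.1) and (3.6). Outside $O$, it follows from $D\Pi_i(\cdot,0)=0$.

By (3.10) and the equality of mixed derivatives, the time derivative of the first line of (3.13) equals the divergence of the second. Thus each $u^{(a)}$ solves (2.2) with $f=0$ and $u_0=(s(0,\cdot),0)$. Since $d\ne0$ on $O$, the solutions are distinct. $\square$

The number $1/2$ cannot be increased.

**Theorem 3.6.** *Assume (2.1), with $N$ arbitrary. Let $[D^2\beta]_{\gamma_1}$ and $[D^2\alpha]_{\gamma_2}$ be finite, where $\gamma_1,\gamma_2\in(0,1]$ and $\gamma_1+\gamma_2>1/2$. Let $u$ and $\tilde u$ be regular solutions with constant $R$, the same initial value, and forces $f$ and $\tilde f$. Then*
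$$\|u-\tilde u\|_{L^2(Q)}\le C\|f-\tilde f\|_{L^2(0,T;V^*)}, \tag{3.14}$$
*where $C$ depends only on $R$, $T$, $\Omega$, and the potentials. In particular, there is at most one regular solution.*

*Proof.* Put $d=u-\tilde u$ and $F=f-\tilde f$, and define
$$M(t)=\int_0^1D^2\beta(\tilde u+rd)\,dr,\qquad A(t)w=-\operatorname{div}\Big(\int_0^1D^2\alpha(\nabla\tilde u+r\nabla d)\,dr\;\nabla w\Big).$$
These operators are symmetric, bounded, and uniformly coercive on $X$ and $V$, respectively. By regularity, $M\in C^{\gamma_1}([0,T];\mathcal L(X))$ and $A\in C^{\gamma_2}([0,T];\mathcal L(V,V^*))$, with norms controlled by $R$. Moreover, $(Md)'+Ad=F$.

Extend $M$ and $A$ by their endpoint values, and $F$ by zero. Set $d=0$ for $t<0$, and continue $d$ for $t>T$ by solving $M(T)d'+A(T)d=0$. Since $d(T)\in V$, the spectral theorem shows that $d\in H^1(\mathbb R;X)\cap L^2(\mathbb R;V)$. The function $w=e^{-\lambda t}d$ belongs to the same space and satisfies
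$$(\partial_t+\lambda)(Mw)+Aw=e^{-\lambda t}F\quad\text{on }\mathbb R.$$

Put $\sigma_i=\gamma_i/(2\gamma_1+2\gamma_2)$, so that $0<\sigma_i<\gamma_i$ and $\sigma_1+\sigma_2=1/2$. Write
$$\mathcal N(w)=\|w\|_{\sigma_1,X}+\|w\|_{-\sigma_2,V}.$$
Take a finite smooth partition of unity $\{\zeta_j\}$ on $\mathbb R$ with bounded derivatives. We require that each $\zeta_j$ be supported in a closed interval $I_j$, possibly unbounded, with $|I_j\cap[0,T]|\le\vartheta$. Fix $t_j\in I_j$, let $\pi_j$ be the nearest point map onto $I_j$, and set
$$w_j=\zeta_jw,\qquad P_j=M(t_j)-M\circ\pi_j,\qquad Z_j=A(t_j)-A\circ\pi_j.$$
With $G_j=\zeta_je^{-\lambda t}F+\zeta_j'Mw$, we get
$$(\partial_t+\lambda)M(t_j)w_j+A(t_j)w_j=(\partial_t+\lambda)(P_jw_j)+Z_jw_j+G_j.$$

Take Fourier transforms, write $p=\lambda+\mathrm i\tau$, and pair with $\hat w_j$. For $b_1,b_2\ge0$ we have $|pb_1+b_2|^2\ge|p|^2b_1^2+b_2^2$. Symmetry, coercivity, and the Cauchy–Schwarz inequality therefore give
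$$|p|\|\hat w_j\|_X^2+\|\hat w_j\|_V^2\le C\Big(|p|\|\widehat{P_jw_j}\|_X^2+\|\widehat{Z_jw_j}\|_{V^*}^2+\|\hat G_j\|_{V^*}^2\Big).$$
Multiply by $|p|^{-2\sigma_2}$ and integrate. Since $1-2\sigma_2=2\sigma_1$, Lemma 2.3 yields
$$\mathcal N(w_j)\le C\sum_{i=1}^2\big(\vartheta^{\gamma_i}+\lambda^{-\gamma_i}\big)\mathcal N(w_j)+C\lambda^{-\sigma_2}\|G_j\|_{L^2(\mathbb R;V^*)},$$
with $C$ independent of $\vartheta$ and $\lambda$.

Fix $\vartheta$ so small that the first term can be absorbed for all large $\lambda$. Summing over $j$, we obtain
$$\lambda^{\sigma_1}\|w\|_{L^2(\mathbb R;X)}\le\mathcal N(w)\le C_\vartheta\lambda^{-\sigma_2}\big(\|F\|_{L^2(0,T;V^*)}+\|w\|_{L^2(\mathbb R;X)}\big).$$
For large $\lambda$ with $\lambda^{1/2}\ge2C_\vartheta$, this proves (3.14) with $C=e^{\lambda T}$. $\square$

For Algorithm 3.4, we consider iterates satisfying
$$\|u_j-u_{j-1}\|_{W^{1,\infty}}\le R\rho,\qquad1\le j\le T/\rho, \tag{3.15}$$
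with $R$ independent of $\rho$.

**Theorem 3.7.** (i) *Let the potentials be as in Theorem 3.6, and let $u$ be a regular solution with $f\in L^2(Q)$. All iterates satisfying (3.7) and (3.15) obey*
$$\|u^\rho-u\|_{L^2(Q)}\le C\Big(\rho^{\gamma_1}+\|f^\rho-f\|_{L^2(Q)}+\max_j\|q_j\|_X\Big),$$
*where $C$ is independent of $\rho$ and of the errors.*

(ii) *For the problem in Theorem 3.5 and each $|a|\le a_0$, there are iterates satisfying (3.7) and (3.15) such that $\max_j\|q_j\|_X=O(\rho)$ and $u^\rho\to u^{(a)}$ uniformly as $\rho\to0$.*

*Proof.* (i) The interpolant is a regular solution with force $\tilde f=(H(u^\rho))'+W(u^\rho)$. On the $j$th interval,
$$\tilde f-f_j-q_j=\Big[(H(u^\rho))'-\frac{H(u_j)-H(u_{j-1})}\rho\Big]+\big[W(u^\rho)-W(u_j)\big].$$
By (3.15) and the Hölder continuity of $D^2\beta$, the first bracket is $O(\rho^{\gamma_1})$ in $L^\infty$. The second is $O(\rho)$ in $V^*$. Now apply (3.14).

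(ii) Take $u_j=u^{(a)}(j\rho)$. Then (3.7) holds with
$$q_j=\frac{H(u_j)-H(u_{j-1})}{\rho}-\big(H(u^{(a)})\big)'(j\rho).$$
By (3.13), both $u^{(a)}$ and $H(u^{(a)})$ are smooth on $\overline Q$, and the assertions follow. $\square$

Finally, we show that the regularity of the solutions in Theorem 3.6 cannot simply be omitted, even for smooth potentials.

**Theorem 3.8.** (i) *If $n\le2$, (2.1) holds, and $D^2\beta$ is Lipschitz continuous, then strong solutions are unique.*

(ii) *If $n\ge3$, there is $N=N(n)$ with the following property. For every $0<\varepsilon<1/2$, there exist $C^\infty$ potentials whose Hessians are Lipschitz continuous and uniformly within $\varepsilon$ of $I$, and a force $f\in L^2(Q)$, for which (2.2) with $u_0=0$ has two distinct strong solutions. Both are bounded and belong to $L^2(0,T;H^2)$.*

*Proof.* (i) This is the usual relative entropy argument; compare [18]. For two solutions, put $d=u-\tilde u$ and $\mathcal E=\langle H(u)-H(\tilde u),d\rangle\ge\mu\|d\|_X^2$. Pointwise, $H(u)-H(\tilde u)$ differs from both $D^2\beta(u)d$ and $D^2\beta(\tilde u)d$ by $O(|d|^2)$. By symmetry of the Hessians,
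$$\begin{aligned}\mathcal E'&\le2\big\langle(H(u)-H(\tilde u))',d\big\rangle+C\int_\Omega|d|^2(|u'|+|\tilde u'|)\\&\le-2\mu\|\nabla d\|_{L^2}^2+C\|d\|_{L^4}^2\big(\|u'\|_X+\|\tilde u'\|_X\big).\end{aligned}$$
For $n\le2$, we have $\|d\|_{L^4}^2\le C\|d\|_X\|\nabla d\|_{L^2}$. Thus $\mathcal E'\le C(\|u'\|_X^2+\|\tilde u'\|_X^2)\mathcal E$, and Gronwall's lemma gives $d=0$.

(ii) We repeat one oscillation on a sequence of shrinking regions. Assume $0\in\Omega$, put $S_j(t,x)=(4^jt,2^jx)$, and let $\Gamma$ be the heat kernel.

Both $\partial_1\Gamma$ and $\partial_1^2\Gamma$ are negative near $(6,e_1)$. Take a small ball $U\subset\{1<t<4\}$ centered at $(2,e_1)$ and a nonzero function $F\in C_c^\infty(U)$ with $F\ge0$. The space-time convolution $E=\Gamma*\partial_1F$ has bounded derivatives of every order and vanishes for $t\le1$. If $U$ is small enough, then
$$E<0,\qquad\partial_1E<0\qquad\text{on }S_1\overline U. \tag{3.16}$$

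Choose $j_0$ so that the spatial projections of the sets $U_j=S_j^{-1}U$, $j\ge j_0$, lie in a compact subset of $\Omega$. For $0<\vartheta<4^{-3}$, the series
$$G=\sum_{j\ge j_0}\vartheta^j(E\circ S_j)\,\mathbf e_j$$
converges in $C^3$, where $\mathbf e_j\in\mathbb R^2$ alternates as before. Near the lateral boundary, $G$ solves the homogeneous heat equation and is therefore smooth. Let $h$ solve the heat equation in $\mathbb R\times\Omega$, with boundary values $G$ and with $h=0$ for $t\le0$. Then $h$ is smooth and vanishes to infinite order at $t=0$. Put $d_0=G-h$.

On $U$, the rescaled function
$$d^{(j)}=\vartheta^{-j}d_0\circ S_j^{-1}=\sum_{i\ge0}\vartheta^i(E\circ S_i)\,\mathbf e_{i+j}-\vartheta^{-j}h\circ S_j^{-1}$$
solves $(\partial_t-\Delta)d^{(j)}=\partial_1F\,\mathbf e_j$. The last term tends to zero in $C^3(\overline U)$, so the $d^{(j)}$ are bounded in that space. In $C^1(\overline U)$, the component along $\mathbf e_{j+1}$ equals $\vartheta E\circ S_1+O(\vartheta^3)+o(1)$. Fix $\vartheta$ small. By (3.16), there is $c>0$ such that, for all large $j$,
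$$|d^{(j)}|\ge c,\qquad|\nabla d^{(j)}|\ge c\qquad\text{on }U. \tag{3.17}$$

Choose nonnegative $\zeta_0,\zeta_1,\zeta_2\in C_c^\infty(U)$ such that $\zeta_0=1$ near $\operatorname{supp}F$ and $\zeta_{i+1}=1$ near $\operatorname{supp}\zeta_i$. For a constant $K\ge1$, put
$$\phi=K^{-1/2}\zeta_0e^{\mathrm i(Kx_1+K^2t)},\qquad w=(d^{(j)},\phi),$$
$$v=(d^{(j)},\;K^{-1}\partial_1\phi),\qquad\mathcal F=\big(\nabla d^{(j)}+F\,\mathbf e_j\otimes e_1,\;K^{-1}\partial_t\phi\otimes e_1\big).$$
Here $w$ takes values in $\mathbb R^2\times\mathbb C=\mathbb R^4$. We have $\partial_tv=\operatorname{div}\mathcal F$ and
$$|v-w|\le CK^{-1/2},\qquad|\mathcal F-\nabla w|\le C\zeta_0+CK^{-1/2},\qquad|\nabla w|\ge\max\{c,K^{1/2}\zeta_0\}.$$
Hence $B_1^{(j)}=\mathcal B(w,v-w)$ and $B_2^{(j)}=\mathcal B(\nabla w,\mathcal F-\nabla w)$ are supported in $\operatorname{supp}\zeta_0$ and have supremum norm $O(K^{-1/2})$, uniformly in $j$. For fixed $K$, they are bounded in $C^2$ uniformly in $j$.

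We now store these coefficients in further components of the solution. Let $u=(\xi_1,\xi_2,\xi_3,y)$, where $\xi_1$ and $\xi_2$ are symmetric matrices on $\mathbb R^4$ and $\mathbb R^{4\times n}$, $\xi_3\in\mathbb R$, and $y\in\mathbb R^4$. Define
$$\begin{aligned}\beta(u)&=\tfrac12|u|^2+\tfrac\eta2\,\kappa(\xi_1,y)\langle\xi_1y,y\rangle,\\ \alpha(\nabla u)&=\tfrac12|\nabla u|^2+\tfrac\eta2\,\kappa(\partial_1\xi_2,\partial_1\xi_3,\nabla y)\,\partial_1\xi_3\,\langle(\partial_1\xi_2)\nabla y,\nabla y\rangle.\end{aligned}$$
Each $\kappa$ is a compactly supported smooth radial cutoff equal to $1$ on the ball of radius $3+\sup|\partial_1(\zeta_1x_1)|$. Fix $\eta>0$ so small that the required Hessian bounds hold. Set
$$\xi_1^{(j)}=\eta^{-1}B_1^{(j)},\qquad\xi_2^{(j)}=\eta^{-1}\zeta_2\int_{-\infty}^{x_1}B_2^{(j)}\,dx_1,\qquad\xi_3^{(j)}=\zeta_1x_1.$$
Then $\eta\,\partial_1\xi_3^{(j)}\,\partial_1\xi_2^{(j)}=B_2^{(j)}$. Fix $K$ so large that $|\xi_1^{(j)}|\le1$ and $|\partial_1\xi_2^{(j)}|\le1$.

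Choose $j_1$ so that (3.17) holds for $j\ge j_1$ and $\tau=4^{1-j_1}<T$. By translation in time, we may work on $(\tau-T,\tau)$. With sums over $j\ge j_1$, put
$$\xi=\sum_j\big(\xi_1^{(j)},\;2^{-j}\xi_2^{(j)},\;2^{-j}\xi_3^{(j)}\big)\circ S_j,\qquad d=\Big(d_0,\;\sum_j\vartheta^j\phi\circ S_j\Big).$$
The function $d$ is nonzero and $C^3$. Let $u^\pm=(\xi,\pm ad)$, where $a>0$ is so small that $|ad|\le1$ and $|a\nabla d|\le1$. Both functions are bounded and have zero initial and boundary values.

The sets $U_j$ are disjoint, and scaling gives
$$\|\partial_t\xi\|_{L^2}^2+\|\nabla^2\xi\|_{L^2}^2\le C\sum_j2^{(2-n)j}<\infty,$$
since $n\ge3$. By the chain rule,
$$f:=\partial_tD\beta(u^+)-\operatorname{div}D\alpha(\nabla u^+)\in L^2.$$
The $y$-component of $f$ vanishes on each $U_j$ because $\partial_tv=\operatorname{div}\mathcal F$. It vanishes almost everywhere else because $d_0$ solves the heat equation there. The potentials are even in $y$ and $\nabla y$, respectively, so $u^-$ has the same force $f$. $\square$

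**Remark 3.9.** In Theorem 3.5, the operator $m=I-H^{-1}$ has Lipschitz constant at most $\varepsilon/(1-\varepsilon)$. Thus no smallness of the implicit term can by itself carry the uniqueness theory of [1] over to all evolution systems (2.2). Our results do not cover the case $\gamma_1+\gamma_2=1/2$, and they do not determine the least number of components needed for nonuniqueness. Theorem 3.6 compares two regular solutions, and (3.15) is a hypothesis in Theorem 3.7(i).

**Remark 3.10.** Theorems 3.5 and 3.8(ii) show that the linearity assumptions in the uniqueness theorems of [5, 6], and the restriction to scalar equations in [7], cannot be dropped. In contrast with [8, 9], our energies are uniformly convex, and the solutions in Theorem 3.5 are smooth. The exponent $1/2$ also occurs in Lions' linear maximal regularity problem, for the time regularity of a single form; see Ouhabaz and Spina [10] and Fackler [11]. The use of fractional time derivatives in Theorem 3.6 follows Kaplan [12] and Dier and Zacher [13]. For the Navier–Stokes equations, self-similar nonuniqueness with a singular force was obtained by a different mechanism in [19].
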